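\documentclass[11pt,aps,pra,notitlepage,nofootinbib,tightenlines]{revtex4-1}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\usepackage{enumitem}
\setlist{noitemsep}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\val}{val}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\proj}[1]{\ket{#1}\!\bra{#1}}
\newcommand{\IP}{I_\alpha^{\downarrow\downarrow}}
\newcommand{\IS}{\widetilde{I}_\alpha^{\downarrow\downarrow}}
\newcommand{\IR}{\widetilde{I}_\alpha^{\mathrm{reg}}}
\allowdisplaybreaks

\begin{document}

\title{Computational thresholds for doubly minimized Petz and sandwiched R\'enyi mutual information}
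\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The doubly minimized Petz and sandwiched R\'enyi mutual information (PRMI and SRMI) measure the divergence of a bipartite quantum state from the set of product states. For fixed rational orders $\alpha<1$ at which the divergences obey data processing, we determine when these measures can be computed in polynomial time, assuming $\mathsf{P}\neq\mathsf{NP}$. This is the case exactly for $\alpha\geq\frac12$ for the PRMI, and exactly for $\alpha\geq\frac23$ for the SRMI. The second transition is abrupt. For $\alpha\in[\frac12,\frac23)$, the doubly minimized SRMI is $\mathsf{NP}$-hard to approximate within any additive constant. Unless $\mathsf{NP}$ has quasi-polynomial algorithms, it cannot be efficiently approximated even within $(\log d)^{1-\varepsilon}$, where $d$ is the local dimension, although it never exceeds $2\log d$. The same holds for its regularization, whereas classical states are tractable at these orders. In particular, the maximum fidelity of a state with product states is $\mathsf{NP}$-hard to approximate within any constant factor. For the PRMI of order $\alpha\in(0,\frac12)$, we prove $\mathsf{NP}$-hardness at inverse polynomial accuracy.
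\end{abstract}

\maketitle

\section{Introduction}

A natural way to quantify the correlation in a bipartite quantum state $\rho_{AB}$ is to ask how far it is from the nearest product state. If distance is measured by the Petz divergence $D_\alpha$ or by the sandwiched divergence $\widetilde D_\alpha$, one obtains the \emph{doubly minimized Petz R\'enyi mutual information} (PRMI) and the \emph{doubly minimized sandwiched R\'enyi mutual information} (SRMI),
\begin{align}
\IP(A:B)_\rho&\coloneqq\inf_{\sigma_A,\tau_B}D_\alpha(\rho_{AB}\|\sigma_A\otimes\tau_B),\label{eq:prmi}\\
\IS(A:B)_\rho&\coloneqq\inf_{\sigma_A,\tau_B}\widetilde D_\alpha(\rho_{AB}\|\sigma_A\otimes\tau_B).\label{eq:srmi}
\end{align}
Both extend a classical measure of dependence~\cite{tomamichel2018,lapidoth2019}, and they govern error exponents of correlation detection~\cite{burri2024a,burri2024b}. For $\alpha\in[\frac12,1)$, the regularization of~\eqref{eq:srmi} enters the strong converse exponent of quantum information decoupling~\cite{li2024}.

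No general formula is known for either minimum, so one has to rely on algorithms. Burri~\cite{burri2025} proved that alternating minimization over $\sigma_A$ and $\tau_B$ converges to~\eqref{eq:prmi} for $\alpha\in(\frac12,1)\cup(1,2]$. That work also gave an example in which the iteration stalls for $\alpha<\frac12$, and it proposed the computation of~\eqref{eq:srmi} as a further problem. Existing structural results stop at two particular orders: convexity and additivity have been established down to $\alpha=\frac12$ for~\eqref{eq:prmi}, but only down to $\alpha=\frac23$ for~\eqref{eq:srmi}, see~\cite{cheng2023,burri2024a,burri2024b} and the survey~\cite{rubboli2026}. This leaves open whether better methods could reach the remaining orders. For the SRMI, one might expect so. The sandwiched divergence obeys data processing for all $\alpha\geq\frac12$, and for classical states the problem is convex throughout $[\frac12,1)$.

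Our first main result is that no such method exists unless $\mathsf{P}=\mathsf{NP}$, even if a very rough estimate is all that is wanted. For every fixed rational $\alpha\in[\frac12,\frac23)$, the doubly minimized SRMI is $\mathsf{NP}$-hard to approximate within any additive constant. If $\mathsf{NP}$ has no quasi-polynomial algorithms, then an error of $(\log d)^{1-\varepsilon}$ cannot be achieved efficiently either, where $d$ is the local dimension (Theorem~\ref{thm:srmi} and Corollary~\ref{cor:srmi}). For comparison, the constant guess $\log d$ has error at most $\log d$. The proof controls all tensor powers of the hard states, so it applies to the regularized measure as well.

Our second main result concerns the orders at which alternating minimization was seen to fail. For every fixed rational $\alpha\in(0,\frac12)$, the doubly minimized PRMI is $\mathsf{NP}$-hard to compute to inverse polynomial accuracy (Theorem~\ref{thm:prmi}). Since convex optimization handles the orders above the two thresholds, this classifies the complexity of both measures for $\alpha<1$ within the data-processing range (Corollary~\ref{cor:threshold}).

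The closest earlier hardness results concern linear optimization over product states~\cite{gurvits2003,gharibian2010,harrow2013} and mixed Schatten norms. Kochanowski, Fawzi, and Rouz\'e~\cite{kochanowski2025} showed that the $p\to q$ norm of a completely positive map is efficiently computable for $p\geq q$ and $\mathsf{NP}$-hard for $p=1<q$. The PRMI corresponds to $p=\frac1{1-\alpha}$ and $q=\frac1\alpha$, so that hardness result does not reach any $\alpha>0$. In the earlier hard problems the optimum is automatically attained at pure states, whereas here purity has to be enforced. Moreover, for linear optimization over product states, the constant-gap hardness of~\cite{harrow2013} rests on the exponential time hypothesis. We obtain $\mathsf{NP}$-hardness with an arbitrarily large gap by using the concavity of the sandwiched trace functional.

The reductions start from known hard problems: unique games with completeness near one half~\cite{dkkms2018,kms2023}, the little Grothendieck problem~\cite{briet2017,bhattiprolu2018}, and the Motzkin--Straus program~\cite{motzkin1965}. Two further ideas are borrowed. Inner products are used to hide a random variable from two parties, as in~\cite{chor1988}. The separability of the swap test is used to analyze repetitions, as in~\cite{harrow2013}. Our objective is not linear, so separability alone does not suffice, and we supplement it with a Gaussian moment inequality (Lemma~\ref{lem:repetition}).

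\paragraph*{Outline.}
Section~\ref{sec:prelim} fixes notation and states the results from complexity theory that we use. Section~\ref{sec:main} contains the main results, first for the SRMI (\ref{ssec:srmi}) and then for the PRMI (\ref{ssec:prmi}). Section~\ref{sec:conclusion} lists open questions. The proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

Logarithms are natural unless a base is shown, and $[n]\coloneqq\{0,\dots,n-1\}$. Hilbert spaces are complex and finite-dimensional, and $\mathcal S(A)$ is the set of states on $A$. For a state on $AB$, we set $d\coloneqq\max(\dim A,\dim B)$. The symbol $\|\cdot\|_p$ stands for the $\ell_p$-norm of a vector or the Schatten norm of an operator. Kets need not be normalized. Averages $\E$ over finite sets are uniform.

A function $K:\mathcal X\times\mathcal X\to\mathbb R$ on a finite set is called a \emph{kernel}. It acts by $(Kg)(x)\coloneqq\E_yK(x,y)g(y)$, and $\|K\|$ denotes its operator norm with respect to $(\E_y|g(y)|^2)^{1/2}$. This norm is multiplicative under tensor products. It does not change if $g$ is allowed to take values in a Hilbert space.

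\subsection{Petz and sandwiched divergence}

Let $\alpha\in(0,1)$ and $t\coloneqq\frac{1-\alpha}{\alpha}$. For states $\rho$ and $\sigma$, set
\begin{equation}
Q_\alpha(\rho\|\sigma)\coloneqq\tr[\rho^\alpha\sigma^{1-\alpha}],\qquad
\widetilde Q_\alpha(\rho\|\sigma)\coloneqq\tr[(\rho^{1/2}\sigma^{t}\rho^{1/2})^\alpha].
\end{equation}
The Petz divergence~\cite{petz1986} is $D_\alpha\coloneqq\frac1{\alpha-1}\log Q_\alpha$, and the sandwiched divergence~\cite{muller2013,wilde2014} is $\widetilde D_\alpha\coloneqq\frac1{\alpha-1}\log\widetilde Q_\alpha$. Minimizing a divergence therefore means maximizing its trace functional. For $\alpha\in[\frac12,1)$, $\widetilde Q_\alpha$ does not decrease when a channel is applied to both arguments~\cite{frank2013}. The fidelity is $F\coloneqq\widetilde Q_{1/2}^2$.

Since~\eqref{eq:srmi} is subadditive under tensor products, its \emph{regularization}
\begin{equation}
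\IR(A:B)_\rho\coloneqq\lim_{k\to\infty}\frac1k\IS(A^k:B^k)_{\rho^{\otimes k}}
\end{equation}
exists. Choosing maximally mixed states in~\eqref{eq:prmi} and~\eqref{eq:srmi} shows that
\begin{equation}\label{eq:range}
0\leq\IR\leq\IS\leq2\log d,\qquad 0\leq\IP\leq2\log d.
\end{equation}

\subsection{Hard problems}\label{ssec:hard}

A \emph{unique game} $G$ consists of a bipartite multigraph $(\mathcal U,\mathcal V,\mathcal E)$, a finite alphabet $\Sigma$, and a permutation $\pi_e$ of $\Sigma$ for each edge $e$. A labeling of the vertices satisfies $e=(u,v)$ if $\pi_e$ maps the label of $u$ to the label of $v$. The largest fraction of edges satisfied by a labeling is $\val(G)$. The repeated game $G^{\otimes k}$ has edge set $\mathcal E^k$ and alphabet $\Sigma^k$, with permutations acting coordinatewise.

We use the following three results.
\begin{enumerate}[label=(H\arabic*)]
\item\label{h:ug} \emph{Unique games}~\cite{dkkms2018,kms2023}. For every $\varepsilon>0$, there is an alphabet $\Sigma$ for which it is $\mathsf{NP}$-hard to distinguish unique games with $\val(G)\geq\frac12-\varepsilon$ from those with $\val(G)\leq\varepsilon$. This is a theorem and does not assume the unique games conjecture.
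\item\label{h:rep} \emph{Parallel repetition}~\cite[Theorem~1.1]{dinur2014}. If $\val(G)\leq\varepsilon\leq1$, then for all $k\geq1$
\begin{equation}
\val(G^{\otimes k})\leq\Big(\frac{2\sqrt\varepsilon}{1+\varepsilon}\Big)^{k/2}\leq(4\varepsilon)^{k/4}.
\end{equation}
\item\label{h:lg} \emph{Little Grothendieck problem}~\cite{briet2017}, \cite[Theorem~3.1]{bhattiprolu2018}. A 3-CNF formula can be mapped in polynomial time to a rational orthogonal projection $P$ on $\mathbb R^n$ with the following properties. If the formula is satisfiable, then $P$ fixes a vector in $\{\pm1\}^n$. Otherwise, $\|Pw\|_1\leq0.8\sqrt n\,\|w\|_2$ for all $w\in\mathbb R^n$.
\end{enumerate}
In~\ref{h:lg}, any constant above $\sqrt{2/\pi}$ can replace $0.8$. That the matrix is a rational orthogonal projection can be read off from its construction in~\cite[Section~3.1]{bhattiprolu2018}.

\section{Main results}\label{sec:main}

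\emph{Problem formulation.} Throughout, $\alpha$ is a fixed rational number. The input is the full density matrix $\rho_{AB}$, with rational real and imaginary parts. An algorithm \emph{approximates a measure within $\Delta$} if its output always differs from the value of the measure by at most $\Delta$. We call a measure \emph{efficiently computable} if it can be approximated within any given $\Delta>0$ in time polynomial in the input length and $1/\Delta$.

We first record the tractable cases. They follow from known concavity properties by a standard argument, which is given in Appendix~\ref{app:easy}.

\begin{prop}[Tractable orders]\label{prop:easy}
The measure $\IP$ for $\alpha\in[\frac12,1)$ and the measure $\IS$ for $\alpha\in[\frac23,1)$ can be approximated within $\Delta\in(0,1)$ in time polynomial in the input length and $\log(1/\Delta)$.
\end{prop}

\subsection{Inapproximability of the SRMI for $\alpha\in[\frac12,\frac23)$}\label{ssec:srmi}

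The next theorem is our central result. It is proved in Appendix~\ref{app:ug} for $\alpha>\frac12$ and in Appendix~\ref{app:fidelity} for $\alpha=\frac12$.

\begin{thm}[A gap that survives regularization]\label{thm:srmi}
Let $\alpha\in[\frac12,\frac23)$ be rational. There are a constant $g>0$ and a deterministic polynomial-time algorithm that maps a 3-CNF formula to a state $\rho_{AB}$ and a rational number $R$ such that the following hold.
\begin{enumerate}[label=(\alph*)]
\item If the formula is satisfiable, then $\IS(A:B)_\rho\leq R$.
\item If the formula is unsatisfiable, then $\IR(A:B)_\rho\geq R+g$.
\end{enumerate}
\end{thm}

Because~(b) refers to the regularization, the gap grows linearly under tensor powers. This yields the following corollary, see Appendix~\ref{app:cor}.

\begin{cor}[Inapproximability]\label{cor:srmi}
Let $\alpha\in[\frac12,\frac23)$ be rational. Both statements below hold for $\IS$ and for $\IR$.
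\begin{enumerate}[label=(\alph*)]
\item For every constant $C>0$, approximation within $C$ is $\mathsf{NP}$-hard.
\item For every $\varepsilon\in(0,1)$, no polynomial-time algorithm approximates the measure within $(\log d)^{1-\varepsilon}$, unless $\mathsf{NP}\subseteq\mathsf{DTIME}(2^{(\log n)^{O(1)}})$.
\end{enumerate}
\end{cor}

\begin{rem}[Origin of the interval]
Two states explain both endpoints. For a uniform classical variable held by both parties, $\widetilde Q_\alpha$ is proportional to $\sum_u(\sigma_u\tau_u)^{1-\alpha}$. If $\alpha>\frac12$, this rewards spreading over all $u$. For a maximally entangled state, $\widetilde Q_\alpha$ is proportional to $\tr[\sigma^t(\tau^T)^t]^\alpha$. If $t>\frac12$, that is, $\alpha<\frac23$, this rewards pure states. Between the two orders, we can store the vertices of a game classically and its labels coherently. A good product state must then cover all vertices and commit to a label at each one. At $\alpha=\frac12$ the first effect disappears, which is why that order needs a separate reduction.
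\end{rem}

\begin{rem}[The hardness is a quantum effect]
If $\rho_{AB}$ is diagonal in a product basis, data processing lets us take $\sigma_A$ and $\tau_B$ diagonal. Then $\IS=\IP$ for $\alpha\in[\frac12,1)$, and Proposition~\ref{prop:easy} gives a polynomial-time algorithm. For general states, $\alpha\IP\leq\IS\leq\IP$ by~\cite{iten2017}. Thus, for $\alpha\in[\frac12,\frac23)$, the SRMI is easy to locate up to a factor $\alpha$, but hard to locate up to any additive constant.
\end{rem}

\begin{rem}[Fidelity with product states]
At $\alpha=\frac12$, Corollary~\ref{cor:srmi} says that
\begin{equation}
\max_{\sigma_A,\tau_B}F(\rho_{AB},\sigma_A\otimes\tau_B)
\end{equation}
is $\mathsf{NP}$-hard to approximate within any constant factor. Under the assumption in~(b),  factors as large as $\exp((\log d)^{1-\varepsilon})$ are excluded. These are statements about relative error. We make no claim about estimating the fidelity within an additive constant.
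\end{rem}

\subsection{Hardness of the PRMI for $\alpha\in(0,\frac12)$}\label{ssec:prmi}

The following theorem is proved in Appendix~\ref{app:petz}.

\begin{thm}[Hardness below one half]\label{thm:prmi}
Let $\alpha\in(0,\frac12)$ be rational. It is $\mathsf{NP}$-hard to approximate $\IP(A:B)_\rho$ within $d^{-11}$. This holds even if $\rho_{AB}$ is a mixture of a maximally entangled state and a state that is diagonal in the computational basis.
\end{thm}

Combining Proposition~\ref{prop:easy}, Corollary~\ref{cor:srmi}, and Theorem~\ref{thm:prmi} gives the classification.

\begin{cor}[Computational thresholds]\label{cor:threshold}
Assume $\mathsf P\neq\mathsf{NP}$, and let $\alpha$ be rational.
\begin{enumerate}[label=(\alph*)]
\item For $\alpha\in(0,1)$, $\IP$ is efficiently computable iff $\alpha\geq\frac12$.
\item For $\alpha\in[\frac12,1)$, $\IS$ is efficiently computable iff $\alpha\geq\frac23$.
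\end{enumerate}
\end{cor}

\begin{rem}[Consequence for alternating minimization]
The example in~\cite{burri2025} stalls because of its initial state. By Theorem~\ref{thm:prmi}, a cleverer initialization cannot repair the method. Unless $\mathsf P=\mathsf{NP}$, no list of initial states computed in polynomial time guarantees accuracy $d^{-11}$ after polynomially many iterations at polynomial working precision.
\end{rem}

\section{Conclusion}\label{sec:conclusion}

We have shown that the orders $\frac12$ and $\frac23$, where the known convexity arguments for the doubly minimized PRMI and SRMI end, are thresholds for efficient computation unless $\mathsf P=\mathsf{NP}$. For fixed rational $\alpha$,
\begin{itemize}
\item the SRMI and its regularization are $\mathsf{NP}$-hard to approximate within any constant if $\alpha\in[\frac12,\frac23)$, see Corollary~\ref{cor:srmi}, and
\item the PRMI is $\mathsf{NP}$-hard to approximate within $d^{-11}$ if $\alpha\in(0,\frac12)$, see Theorem~\ref{thm:prmi}.
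\end{itemize}
In particular, any single-letter formula for the regularized SRMI at orders in $[\frac12,\frac23)$ would itself be hard to evaluate.

The result for the PRMI is weaker than that for the SRMI. Below $\alpha=\frac12$, classical and coherent correlations both reward concentration, so our constant-gap reductions do not apply. We leave open whether the PRMI is $\mathsf{NP}$-hard to approximate within a constant. We also do not know whether $(\log d)^{1-\varepsilon}$ in Corollary~\ref{cor:srmi} can be replaced by $c\log d$ for some $c>0$, or whether the hardness persists for separable input states.

\appendix

\section{Proof of Proposition~\ref{prop:easy}}\label{app:easy}

\begin{proof}
For $s\in(0,\frac12]$, the map $(\sigma,\tau)\mapsto\sigma^s\otimes\tau^s$ is jointly operator concave~\cite{lieb1973,ando1979}. The function $X\mapsto\tr[(\rho^{1/2}X\rho^{1/2})^\alpha]$ is monotone and concave. Taking $s=1-\alpha$ or $s=t$ shows that the relevant trace functional, which we call $Q(\sigma,\tau)$, is jointly concave in the stated ranges (cf.~\cite{burri2024a,burri2024b}). Hence,
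\begin{equation}
\{(\sigma,\tau,h)\in\mathcal S(A)\times\mathcal S(B)\times\mathbb R:-1\leq h\leq Q(\sigma,\tau)\}
\end{equation}
is a convex body of bounded diameter. Within its affine hull, it contains the ball of radius $\frac1{2d}$ centered at the maximally mixed states and $h=-\frac12$.

Positivity of a rational matrix can be tested in polynomial time, and $Q$ can be evaluated to $b$ bits in time polynomial in $b$ and the input length. The body therefore has a polynomial-time weak membership oracle. By~\cite[Section~4.3]{gls1988}, $\max Q$ can be computed to $b$ bits in polynomial time. Finally, $\max Q\geq d^{-2}$ by~\eqref{eq:range}, so $b=\mathcal O(\log(d/\Delta))$ bits suffice.
\end{proof}

\section{Proofs for Section~\ref{ssec:srmi}}

In both reductions, we exhibit a real threshold $R$ that can be approximated in polynomial time. Rounding it upward and halving $g$ gives the rational threshold of Theorem~\ref{thm:srmi}.

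\subsection{Lemmas for Theorem~\ref{thm:srmi}}

\begin{lem}[Classical registers]\label{lem:blocks}
Let $\alpha\in[\frac12,1)$, $A=A_0A_1$, $B=B_0B_1$, and let
\begin{equation}
\rho_{AB}=\sum_{r,s}\proj r_{A_0}\otimes\proj s_{B_0}\otimes\proj{\xi_{rs}}_{A_1B_1}
\end{equation}
be a state. Then,
\begin{equation}\label{eq:blocks}
\max_{\sigma_A,\tau_B}\widetilde Q_\alpha(\rho_{AB}\|\sigma_A\otimes\tau_B)
=\max\sum_{r,s}(\nu_r\nu'_s)^{1-\alpha}\bra{\xi_{rs}}\sigma_r^t\otimes\tau_s^t\ket{\xi_{rs}}^\alpha,
\end{equation}
where the right-hand maximum is over probability distributions $\nu,\nu'$ and states $\sigma_r\in\mathcal S(A_1)$, $\tau_s\in\mathcal S(B_1)$.
\end{lem}

\begin{proof}
Dephasing $A_0$ and $B_0$ fixes $\rho_{AB}$, maps product states to product states, and does not decrease $\widetilde Q_\alpha$. We may thus take $\sigma_A=\sum_r\nu_r\proj r\otimes\sigma_r$, and similarly for $\tau_B$. Each block of $\rho_{AB}$ has rank at most one, and $\alpha t=1-\alpha$.
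\end{proof}

The next lemma is the standard spectral bound behind the inner product extractor~\cite{chor1988}.

\begin{lem}[Inner product kernels]\label{lem:kernel}
Let $m$ be a power of two, and let $\chi:\mathbb F_m\to\{\pm1\}$ be a nontrivial additive character. Write $x\cdot y$ for the inner product on $\mathbb F_m^L$.
\begin{enumerate}[label=(\alph*)]
\item For $c\in\mathbb F_m\setminus\{0\}$, the kernel $\chi(c\,x\cdot y)$ has norm $m^{-L/2}$.
\item For $\omega\in\mathbb F_m$, the kernel $\Delta_\omega(x,y)\coloneqq m\,\mathbf 1[x\cdot y=\omega]-1$ has norm at most $m^{1-L/2}$.
\end{enumerate}
\end{lem}

\begin{proof}
The rows of the kernel in~(a) are orthogonal sign vectors. Assertion~(b) follows from~(a), since $\Delta_\omega(x,y)=\sum_{c\neq0}\chi(c\omega)\chi(c\,x\cdot y)$.
\end{proof}

\begin{lem}[Removal of parallel edges]\label{lem:simple}
For every $\varepsilon\in(0,\frac14)$, there is an alphabet for which it is $\mathsf{NP}$-hard to distinguish $\val(G)\geq\frac13$ from $\val(G)\leq\varepsilon$ among unique games without parallel edges or isolated vertices.
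\end{lem}

\begin{proof}
Let $G_0$ be a game from~\ref{h:ug} with parameter $\varepsilon/3$. Let $m$ be the least power of two that is at least $3/\varepsilon$ and at least the number of edges. Identify the edges with distinct elements of $\mathbb F_m$, and set $\eta\coloneqq1/m$.

Replace each vertex $u$ by the vertices $(u,x)$, $x\in\mathbb F_m^4$. Join $(u,x)$ to $(v,y)$ iff $x\cdot y$ is an edge from $u$ to $v$, and give the new edge the permutation of that edge. Deleting isolated vertices yields a game $G$ without parallel edges.

By Lemma~\ref{lem:kernel}~(b), each old edge has between $(1-\eta)m^7$ and $(1+\eta)m^7$ copies. Hence, $\val(G)\geq\frac{1-\eta}{1+\eta}\val(G_0)$. Conversely, fix a labeling of all pairs $(u,x)$ and $(v,y)$, and let $f_{u,a}(x)$ and $g_{v,b}(y)$ be the indicators of the labels $a$ and $b$. For an old edge $e=(u,v)$, the number of satisfied copies divided by $m^7$ is
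\begin{equation}
\sum_a\E_{x,y}\big[(1+\Delta_e(x,y))f_{u,a}(x)g_{v,\pi_e(a)}(y)\big]
\leq\sum_a\E[f_{u,a}]\,\E[g_{v,\pi_e(a)}]+\eta.
\end{equation}
Here, we used Lemma~\ref{lem:kernel}~(b) and the Cauchy--Schwarz inequality in $a$. The sum on the right is the probability that a random labeling of $G_0$ satisfies $e$. Thus, $\val(G)\leq(\val(G_0)+\eta)/(1-\eta)$. Both claims follow from $\eta\leq\varepsilon/3<\frac1{12}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:srmi} for $\alpha\in(\frac12,\frac23)$}\label{app:ug}

\begin{proof}
\emph{Construction.}
Let $\beta\coloneqq\min(2\alpha-1,2-3\alpha)>0$, and fix $\varepsilon>0$ with $(7\varepsilon^{1/4})^\beta\leq\frac1{12}$. Let $G$ be a game from Lemma~\ref{lem:simple}, with alphabet size $h\geq2$. Fix a power of two $N\geq(h^2/\varepsilon)^{2\log_2h}$, and identify $\Sigma$ with a subset of $\mathbb F_N$. The numbers $\varepsilon,h,N$ depend only on $\alpha$.

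Let $\mu(u)$ be the degree of a vertex $u$ divided by $|\mathcal E|$. For each edge $e=(u,v)$, choose a power of two $w_e$ with
\begin{equation}\label{eq:weights}
1\leq w_e^\alpha(\mu(u)\mu(v))^{1-\alpha}\leq2.
\end{equation}
Let $\chi$ be a nontrivial additive character of $\mathbb F_N$. For $x,y\in\mathbb F_N$, define
\begin{align}
\ket{\xi_{exy}}&\coloneqq\sum_{a\in\Sigma}\chi(axy)\ket a_{A_1}\ket{\pi_e(a)}_{B_1},\\
\rho_{AB}&\coloneqq\frac1Z\sum_{e=(u,v)}\sum_{x,y}w_e\proj{u,x}_{A_0}\otimes\proj{v,y}_{B_0}\otimes\proj{\xi_{exy}},
\end{align}
where $Z$ normalizes the trace. This rational matrix can be written down in polynomial time. Set $\kappa\coloneqq Z^{-\alpha}|\mathcal E|N^{2\alpha}$.

Since $G$ has no parallel edges, Lemma~\ref{lem:blocks} applies to $\rho^{\otimes k}$ for every $k\geq1$. From now on, $e=(u,v)$, $x$, $y$, and $a$ denote $k$-tuples, and $\mu$ and $\xi$ are extended by taking products. Write $\nu_{ux}=\mu(u)N^{-k}p_{ux}$ and $\nu'_{vy}=\mu(v)N^{-k}q_{vy}$, so that $\E p_{ux}=\E q_{vy}=1$ for uniform $e,x,y$. Then~\eqref{eq:blocks} and~\eqref{eq:weights} give
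\begin{equation}\label{eq:ug-value}
\kappa^k\Lambda_k\leq\max_{\sigma,\tau}\widetilde Q_\alpha(\rho^{\otimes k}\|\sigma\otimes\tau)\leq(2\kappa)^k\Lambda_k,
\end{equation}
where
\begin{equation}
\Lambda_k\coloneqq\max\E_{e,x,y}\big[(p_{ux}q_{vy})^{1-\alpha}\bra{\xi_{exy}}\sigma_{ux}^t\otimes\tau_{vy}^t\ket{\xi_{exy}}^\alpha\big].
\end{equation}

\emph{Case 1: $\val(G)\geq\frac13$.}
Take $k=1$ and $p=q=1$. Let $\sigma_{ux}$ and $\tau_{vy}$ be the basis states given by an optimal labeling of $u$ and $v$. The matrix element is $1$ on each satisfied edge, so $\Lambda_1\geq\frac13$.

\emph{Case 2: $\val(G)\leq\varepsilon$.}
We first remove the weights and the powers. Let
\begin{equation}
z\coloneqq\bra{\xi_{exy}}\sigma_{ux}\otimes\tau_{vy}\ket{\xi_{exy}}.
\end{equation}
The vector $\ket{\xi_{exy}}$ is obtained from $\sum_a\ket{a,a}$ by a unitary on the second factor. Hence, there is a state $\tau'$ such that $\bra{\xi_{exy}}\sigma_{ux}^s\otimes\tau_{vy}^s\ket{\xi_{exy}}=\tr[\sigma_{ux}^s\tau'^s]$ for all $s>0$. In particular, $z\in[0,1]$. Expanding in eigenbases shows that this trace is a nonnegative combination of exponentials in $s$, so it is log-convex. It is at most $1$ at $s=\frac12$. Since $t\in(\frac12,1)$,
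\begin{equation}\label{eq:purity}
\bra{\xi_{exy}}\sigma_{ux}^t\otimes\tau_{vy}^t\ket{\xi_{exy}}^\alpha\leq z^{\alpha(2t-1)}=z^{2-3\alpha}.
\end{equation}
At a maximizer, we therefore have
\begin{align}
\Lambda_k&\leq\big(\E\sqrt{p_{ux}q_{vy}}\big)^{2-2\alpha}\Big(\E z^{\frac{2-3\alpha}{2\alpha-1}}\Big)^{2\alpha-1}\label{eq:ug1}\\
&\leq(\E z)^\beta.\label{eq:ug2}
\end{align}
\eqref{eq:ug1} combines~\eqref{eq:purity} with H\"older's inequality. In~\eqref{eq:ug2}, the first factor was bounded by $1$ using the Cauchy--Schwarz inequality. For the second factor, we used $z\leq1$ if the exponent of $z$ is at least $1$, and Jensen's inequality otherwise.

It remains to bound $\E z$. This average is affine in each state $\sigma_{ux}$ and $\tau_{vy}$ separately, so we may assume that they are given by unit vectors $\psi_{ux}$ and $\phi_{vy}$. For fixed $e$, we have $\E_{x,y}z=\sum_{a,a'\in\Sigma^k}T_e(a,a')$, where
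\begin{equation}
T_e(a,a')\coloneqq\E_{x,y}\Big[\psi_{ux}(a)\overline{\psi_{ux}(a')}\,\phi_{vy}(\pi_e(a))\overline{\phi_{vy}(\pi_e(a'))}\prod_{j=1}^k\chi((a_j-a'_j)x_jy_j)\Big].
\end{equation}
If $a$ and $a'$ differ in $r$ positions, then
\begin{equation}\label{eq:two-bounds}
|T_e(a,a')|\leq N^{-r/2}\qquad\text{and}\qquad|T_e(a,a')|\leq\tfrac12\big(T_e(a,a)+T_e(a',a')\big).
\end{equation}
The first bound holds by Lemma~\ref{lem:kernel}~(a), and the second by the arithmetic-geometric mean inequality.

We use the first bound for $r>k/\log_2h$. By the choice of $N$, these pairs contribute at most $\varepsilon^k$ in total. For the other pairs, we use the second bound. Each $a$ has at most $2^kh^{k/\log_2h}=4^k$ such partners $a'$. Moreover,
\begin{equation}
\sum_aT_e(a,a)=\sum_a\E_x|\psi_{ux}(a)|^2\;\E_y|\phi_{vy}(\pi_e(a))|^2
\end{equation}
is the probability that $e$ is satisfied by a random labeling of $G^{\otimes k}$ whose distribution does not depend on $e$. By~\ref{h:rep},
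\begin{equation}
\E z\leq4^k\val(G^{\otimes k})+\varepsilon^k\leq4^k(4\varepsilon)^{k/4}+\varepsilon^k\leq(7\varepsilon^{1/4})^k.
\end{equation}
Together with~\eqref{eq:ug2}, this gives $\Lambda_k\leq12^{-k}$.

By~\eqref{eq:ug-value}, the maximal trace functional is at least $\kappa/3$ for one copy in Case~1, and at most $(\kappa/6)^k$ for every $k$ in Case~2. The theorem follows with $R=\frac1{\alpha-1}\log(\kappa/3)$ and $g=\frac{\log2}{1-\alpha}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:srmi} for $\alpha=\frac12$}\label{app:fidelity}

\emph{Notation.}
Let $P$ be a projection from~\ref{h:lg}, acting on $H\coloneqq\mathbb C^n$. Let $\Pi$ be the projection onto the symmetric subspace of $H\otimes H$. For $i\in[n]$, set $E_i\coloneqq nP\proj iP$, so that $\E_iE_i=P\leq1$.

Let $\Omega\coloneqq[400]\times[n]\times[n]$. For $\omega=(b,i,i')\in\Omega$, define
\begin{equation}\label{eq:xi}
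\ket{\xi_\omega}\coloneqq
\begin{cases}
n\,\Pi\ket{i,i'}&\text{if }b=0,\\
n\,(P\otimes1)\ket{i,i'}&\text{if }b\neq0.
\end{cases}
\end{equation}
Let $\bar\omega$ be obtained from $\omega$ by deleting $i$ and $i'$ if $b=0$, and by deleting $i'$ if $b\neq0$. For uniform $\omega$,
\begin{equation}
M_{\bar\omega}\coloneqq\E\big[\proj{\xi_\omega}\;\big|\;\bar\omega\big]=
\begin{cases}
\Pi&\text{if }b=0,\\
E_i\otimes1&\text{if }b\neq0.
\end{cases}
\end{equation}
For $\omega\in\Omega^k$, the objects $\xi_\omega$ and $M_{\bar\omega}$ are defined by tensor products over the $k$ sites. The first factor of every site belongs to one party and the second factor to the other.

\begin{lem}[Repetition]\label{lem:repetition}
There is an absolute constant $c\in(0,1)$ with the following property. If $\|Pw\|_1\leq0.8\sqrt n\,\|w\|_2$ for all $w\in\mathbb R^n$, then for all $k\geq0$ and $\sigma,\tau\in\mathcal S(H^{\otimes k})$
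\begin{equation}
\E_{\omega\in\Omega^k}\sqrt{\tr[M_{\bar\omega}(\sigma\otimes\tau)]}\leq c^k.
\end{equation}
\end{lem}

\begin{proof}
Set $\varepsilon\coloneqq\frac1{400}$, $\delta\coloneqq\frac1{16000}$, $\theta\coloneqq1-\delta$, and $c_0\coloneqq1-\frac\delta{50}$. Let $\gamma$ be a standard complex Gaussian vector in $H$. Then,
\begin{equation}\label{eq:gaussian}
\Pi=\E_\gamma\big[\tfrac12\proj\gamma\otimes\proj\gamma\big].
\end{equation}

\emph{Step 1: One site.}
We claim that all $\sigma,\tau\in\mathcal S(H)$ satisfy
\begin{equation}\label{eq:one-site}
(1-\varepsilon)\,\E_i\tr[E_i\sigma]^\theta+\varepsilon e^{9\delta}\,\E_\gamma\big(\tfrac12\bra\gamma\sigma\ket\gamma\bra\gamma\tau\ket\gamma\big)^\theta\leq c_0.
\end{equation}
By Jensen's inequality, the first average is at most $1$, and the second is at most $(\frac12+\frac12\tr[\sigma\tau])^\theta\leq1$.

Suppose that $\|\sigma\|_\infty\leq1-\varepsilon$. Then the second average is at most $e^{-\theta\varepsilon/2}\leq e^{-19\delta}$. The left-hand side of~\eqref{eq:one-site} is thus at most $1-\varepsilon+\varepsilon e^{-10\delta}\leq1-9\varepsilon\delta\leq c_0$.

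Otherwise, $\sigma\leq\proj w+\sigma'$ for a unit vector $w\in\mathbb C^n$ and an operator $\sigma'\geq0$ with $\tr[\sigma']\leq\varepsilon$. For a uniformly random complex number $\zeta$ of modulus one,
\begin{equation}
\|Pw\|_1=\frac\pi2\,\E_\zeta\|P\operatorname{Re}(\zeta w)\|_1\leq\frac\pi2\cdot0.8\sqrt n\cdot\frac1{\sqrt2}\leq0.9\sqrt n.
\end{equation}
Hence, $\E_i\tr[E_i\sigma]^{1/2}\leq0.9+\sqrt\varepsilon=0.95$. Interpolating between the exponents $\frac12$ and $1$ by H\"older's inequality gives $\E_i\tr[E_i\sigma]^\theta\leq0.95^{2\delta}\leq1-\frac\delta{20}$. The left-hand side of~\eqref{eq:one-site} is then at most $(1-\varepsilon)(1-\frac\delta{20})+\varepsilon(1+10\delta)\leq c_0$.

\emph{Step 2: Repetition with the Gaussian vectors revealed.}
Attach an independent Gaussian vector $\gamma_j$ to each site $j$. Set $(G_j,G'_j)\coloneqq(\frac12\proj{\gamma_j},\proj{\gamma_j})$ if $b_j=0$, and $(G_j,G'_j)\coloneqq(E_{i_j},1)$ otherwise. Let $r$ be the number of sites with $b_j=0$, and let
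\begin{equation}
W\coloneqq\tr[(G_1\otimes\dots\otimes G_k)\sigma]\;\tr[(G'_1\otimes\dots\otimes G'_k)\tau].
\end{equation}
Fix the random variables at the first site. Then $W$ is $\tr[G_1\sigma_1]\tr[G'_1\tau_1]$ times an expression of the same form on $k-1$ sites. Here, $\sigma_1$ and $\tau_1$ are the marginals on the first site, and the new states are the normalizations of $\tr_1[G_1\sigma]$ and $\tr_1[G'_1\tau]$. If one of these operators vanishes, so does $W$. Induction on $k$ and~\eqref{eq:one-site} give
\begin{equation}\label{eq:revealed}
\E_{\omega,\gamma}\big[e^{9\delta r}W^\theta\big]\leq c_0^k.
\end{equation}

\emph{Step 3: Averaging over the Gaussian vectors.}
Fix $\omega$. By~\eqref{eq:gaussian}, $\E_\gamma W=\tr[M_{\bar\omega}(\sigma\otimes\tau)]$. The function $W$ is a nonnegative polynomial of degree at most $4r$ in real Gaussian variables. Gaussian hypercontractivity~\cite[Theorem~5.10]{janson1997} gives $\E_\gamma W^4\leq9^{4r}(\E_\gamma W^2)^2$. H\"older's inequality gives
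\begin{equation}
(\E_\gamma W^2)^3\leq(\E_\gamma W)^2\,\E_\gamma W^4,\qquad
(\E_\gamma W)^{1+\delta}\leq\E_\gamma W^\theta\,(\E_\gamma W^2)^\delta.
\end{equation}
The first of these yields $\E_\gamma W^2\leq9^{4r}(\E_\gamma W)^2\leq e^{9r}(\E_\gamma W)^2$. Inserting this into the second, we obtain
\begin{equation}
(\E_\gamma W)^\theta\leq e^{9\delta r}\,\E_\gamma W^\theta.
\end{equation}
By~\eqref{eq:revealed}, $\E_\omega\tr[M_{\bar\omega}(\sigma\otimes\tau)]^\theta\leq c_0^k$. Since $\frac12\leq\theta\leq1$, the lemma follows from Jensen's inequality with $c\coloneqq\sqrt{c_0}$.
\end{proof}

We now turn the average in Lemma~\ref{lem:repetition} into a fidelity. The index $\omega$ is encoded as an inner product, so that neither party can adapt its state to it.

\begin{proof}[Proof of Theorem~\ref{thm:srmi} for $\alpha=\frac12$]
\emph{Construction.}
Let $m\geq|\Omega|$ be the least power of two for which $\eta\coloneqq m^{-9}$ satisfies
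\begin{equation}\label{eq:m-large}
1-\eta\geq c^{1/6},\qquad\sqrt{1+\eta}\,\big(\sqrt c+m^{-1}\big)\leq c^{1/3}.
\end{equation}
Then $m=\mathcal O(n^2)$. Identify $\Omega$ with a subset of $\mathbb F_m$, and define
\begin{equation}
\rho_{AB}\coloneqq\frac1Z\sum_{\substack{x,y\in\mathbb F_m^{20}:\\x\cdot y\in\Omega}}\proj x_{A_0}\otimes\proj y_{B_0}\otimes\proj{\xi_{x\cdot y}}_{A_1B_1},
\end{equation}
where $A_1=B_1=H$ and $Z$ normalizes the trace. This is a rational matrix of polynomial size. The kernels of Lemma~\ref{lem:kernel}~(b) with $L=20$ have norm at most $\eta$. Set $\kappa\coloneqq Z^{-1/2}m^{19}|\Omega|$.

For $k$ copies, let $x,y,\omega$ denote $k$-tuples, and let
\begin{equation}
K_\omega(x,y)\coloneqq\prod_{j=1}^k\big(1+\Delta_{\omega_j}(x_j,y_j)\big)\geq0.
\end{equation}
Write $\nu_x=m^{-20k}f(x)^2$ and $\nu'_y=m^{-20k}f'(y)^2$ with $f,f'\geq0$, so that $\E f^2=\E f'^2=1$. By Lemma~\ref{lem:blocks},
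\begin{equation}
\max_{\sigma,\tau}\widetilde Q_{1/2}(\rho^{\otimes k}\|\sigma\otimes\tau)=\kappa^k\Lambda_k,
\end{equation}
where
\begin{equation}
\Lambda_k\coloneqq\max\E_{\omega\in\Omega^k}\E_{x,y}\Big[K_\omega(x,y)f(x)f'(y)\sqrt{\bra{\xi_\omega}\sigma_x\otimes\tau_y\ket{\xi_\omega}}\Big].
\end{equation}

\emph{Case 1: The formula is satisfiable.}
There is a vector $w$ with entries $\pm n^{-1/2}$ and $Pw=w$. Take $k=1$, $f=f'=1$, and $\sigma_x=\tau_y=\proj w$. By~\eqref{eq:xi}, every matrix element equals $1$. Hence, $\Lambda_1\geq1-\eta\geq c^{1/6}$.

\emph{Case 2: The formula is unsatisfiable.}
Fix a maximizer. For a set $S$ of sites, let $\Delta_S(x,y)\coloneqq\prod_{j\in S}\Delta_{\omega_j}(x_j,y_j)$ and
\begin{equation}
T_S(\bar\omega)\coloneqq\E\Big[\Delta_S(x,y)f(x)f'(y)\bra{\xi_\omega}\sigma_x\otimes\tau_y\ket{\xi_\omega}\;\Big|\;\bar\omega\Big].
\end{equation}
The conditional average is over $x$, $y$, and the deleted entries of $\omega$. At each site $j\notin S$, it replaces $\proj{\xi_{\omega_j}}$ by $M_{\bar\omega_j}$. We have
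\begin{align}
\Lambda_k&\leq(1+\eta)^{k/2}\,\E_\omega\Big(\E_{x,y}\big[K_\omega(x,y)f(x)f'(y)\bra{\xi_\omega}\sigma_x\otimes\tau_y\ket{\xi_\omega}\big]\Big)^{1/2}\label{eq:f1}\\
&\leq(1+\eta)^{k/2}\sum_S\E_{\bar\omega}|T_S(\bar\omega)|^{1/2}.\label{eq:f2}
\end{align}
\eqref{eq:f1} uses the Cauchy--Schwarz inequality and $\|K_\omega\|\leq(1+\eta)^k$. For~\eqref{eq:f2}, we applied Jensen's inequality conditionally on $\bar\omega$, expanded $K_\omega=\sum_S\Delta_S$, and used the subadditivity of the square root. We now bound each term in two ways. Let $s\coloneqq|S|$.

For the first bound, set $\bar\sigma\coloneqq\E_x[f(x)\sigma_x]$ and $\bar\tau\coloneqq\E_y[f'(y)\tau_y]$. Both have trace at most $1$. Since $|\Delta_{\omega_j}|\leq m$ pointwise and $\proj{\xi_{\omega_j}}\leq n^2\leq m$,
\begin{equation}
|T_S(\bar\omega)|\leq m^{2s}\tr\Big[\Big(\bigotimes_{j\notin S}M_{\bar\omega_j}\Big)(\bar\sigma\otimes\bar\tau)\Big].
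\end{equation}
Applying Lemma~\ref{lem:repetition} to the marginals outside $S$ gives
\begin{equation}\label{eq:first}
\E_{\bar\omega}|T_S|^{1/2}\leq m^sc^{k-s}.
\end{equation}

For the second bound, fix $\omega_j$ for $j\in S$ and $b_j$ for $j\notin S$. Let $S_0$ and $S_1$ be the sets of sites outside $S$ with $b_j=0$ and $b_j\neq0$, respectively. For $i\in[n]^{S_1}$, write $E_i\coloneqq\bigotimes_{j\in S_1}E_{i_j}$. The operator $\bigotimes_{j\in S}\proj{\xi_{\omega_j}}$ is a linear combination of $n^{4s}$ products $O\otimes O'$ of matrix units, with coefficients of modulus at most $n^{2s}$. The operator $\Pi^{\otimes S_0}$ is the average, over $J\subseteq S_0$, of the unitary that swaps the two parties' systems at the sites in $J$. For fixed $O,O',J$, define the following operators on the sites in $J$:
\begin{equation}
X_i(x)\coloneqq f(x)\tr_{J^c}[(O\otimes E_i)\sigma_x],\qquad Y(y)\coloneqq f'(y)\tr_{J^c}[O'\tau_y].
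\end{equation}
The corresponding term of $T_S$ is $\E_{x,y}[\Delta_S(x,y)\tr[X_i(x)Y(y)]]$. The Schatten $2$-norm is bounded by the trace norm, which does not increase under partial traces. Thus, $\|X_i(x)\|_2\leq f(x)\tr[E_i\sigma_x]$ and $\|Y(y)\|_2\leq f'(y)$. As $Y$ does not depend on $i$ and $\E_iE_i\leq1$,
\begin{equation}
\E_i\big|\E_x\tr[X_i(x)(\Delta_SY)(x)]\big|\leq\E_x\big[f(x)\|(\Delta_SY)(x)\|_2\big]\leq\|\Delta_S\|\leq\eta^s.
\end{equation}
Summing the terms and averaging over the fixed variables yields $\E_{\bar\omega}|T_S|\leq(n^6\eta)^s\leq m^{-6s}$. Therefore,
\begin{equation}\label{eq:second}
\E_{\bar\omega}|T_S|^{1/2}\leq m^{-3s}.
\end{equation}

The geometric mean of~\eqref{eq:first} and~\eqref{eq:second} is $m^{-s}c^{(k-s)/2}$. By~\eqref{eq:f2} and~\eqref{eq:m-large},
\begin{equation}
\Lambda_k\leq(1+\eta)^{k/2}\big(\sqrt c+m^{-1}\big)^k\leq c^{k/3}.
\end{equation}
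The theorem follows with $R=-2\log(\kappa c^{1/6})$ and $g=-\frac13\log c$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:srmi}}\label{app:cor}

\begin{proof}
Let $\rho$ and $R$ be given by Theorem~\ref{thm:srmi}, and let $d_0$ be the local dimension of $\rho$. If the formula is satisfiable, both measures of $\rho^{\otimes s}$ are at most $sR$, by subadditivity. Otherwise, both are at least $s\IR(A:B)_\rho\geq s(R+g)$. An approximation within less than $sg/2$ therefore decides satisfiability.

For~(a), take a constant $s>2C/g$. Then $\rho^{\otimes s}$ has polynomial size.

For~(b), take the least integer $s$ with $s^\varepsilon>2(\log d_0)^{1-\varepsilon}/g$. The local dimension $d=d_0^s$ of $\rho^{\otimes s}$ then satisfies $(\log d)^{1-\varepsilon}<sg/2$. Since $s$ is polylogarithmic in the length of the formula, $\rho^{\otimes s}$ has quasi-polynomial size.
\end{proof}

\section{Proof of Theorem~\ref{thm:prmi}}\label{app:petz}

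\begin{proof}
We reduce from the computation of the clique number $\omega$ of a simple graph. By adding isolated vertices, we may assume that the number $d$ of vertices exceeds any given constant depending on $\alpha$. Let $\Gamma$ be the adjacency matrix. The Motzkin--Straus theorem~\cite{motzkin1965} states that
\begin{equation}\label{eq:ms}
\max_uu^T\Gamma u=1-\frac1\omega,
\end{equation}
where $u$ ranges over probability vectors.

Let $\ket\Phi\coloneqq d^{-1/2}\sum_i\ket{i,i}$ and $s\coloneqq\lceil9/\alpha\rceil$, and define the rational state
\begin{equation}
\rho_{AB}\coloneqq\frac1Z\Big(\proj\Phi+d^{-s}\sum_{i,j}\Gamma_{ij}\proj{i,j}\Big).
\end{equation}
Since $\Gamma$ has zero diagonal, $\proj\Phi$ and the sum are mutually orthogonal projections. Set $\varepsilon\coloneqq d^{1-s\alpha}\in[d^{-17/2},d^{-8}]$. Given $\sigma$ and $\tau$, let $X\coloneqq\sigma^{1-\alpha}$ and $Y\coloneqq(\tau^{1-\alpha})^T$, and let $x$ and $y$ be their diagonals. Then,
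\begin{equation}
Q_\alpha(\rho\|\sigma\otimes\tau)=\frac{\tr[XY]+\varepsilon\,x^T\Gamma y}{dZ^\alpha}.
\end{equation}
Let $V$ be the maximum of the numerator, so that
\begin{equation}\label{eq:petz-value}
\IP(A:B)_\rho=\frac{\log(dZ^\alpha)-\log V}{1-\alpha}.
\end{equation}
Choosing $\sigma=\tau$ to be the pure state $\sum_i\sqrt{u_i}\ket i$, with $u$ optimal in~\eqref{eq:ms}, gives $V\geq1+\varepsilon(1-\frac1\omega)$.

For the converse, we show that every maximizer is almost pure. Since $\alpha<\frac12$,
\begin{equation}\label{eq:hs}
\|X\|_2^2=\tr[\sigma^{2-2\alpha}]\leq\|\sigma\|_\infty^{1-2\alpha}\leq1,
\end{equation}
and likewise $\|Y\|_2\leq1$. Hence, $\tr[XY]\leq1$ and $x^T\Gamma y\leq\|\Gamma\|_\infty\leq d$. At a maximizer, $V\geq1$ forces $\tr[XY]\geq1-\varepsilon d$. Consequently,
\begin{equation}
\|X\|_2\geq1-\varepsilon d,\qquad\|X-Y\|_2^2\leq2\varepsilon d.
\end{equation}
Let $\lambda$ be the largest eigenvalue of $\sigma$, with unit eigenvector $\psi$. By~\eqref{eq:hs} and Bernoulli's inequality, $\lambda\geq1-\frac{2\varepsilon d}{1-2\alpha}$. Thus,
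\begin{equation}
\big\|X-\proj\psi\big\|_2^2\leq2-2\lambda^{1-\alpha}\leq2(1-\lambda)\leq\frac{4\varepsilon d}{1-2\alpha}\eqqcolon\zeta^2,
\end{equation}
and $\|Y-\proj\psi\|_2\leq2\zeta$. The diagonal $u$ of $\proj\psi$ is a probability vector, so
\begin{equation}
x^T\Gamma y\leq u^T\Gamma u+d\big(\|x-u\|_2+\|y-u\|_2\big)\leq1-\frac1\omega+3d\zeta.
\end{equation}
Since $3d\zeta=\mathcal O(d^{-5/2})$, we conclude that for large $d$
\begin{equation}
0\leq V-1-\varepsilon\Big(1-\frac1\omega\Big)\leq\frac{\varepsilon}{2d^2}.
\end{equation}

Distinct values of $1-\frac1\omega$ with $\omega\leq d$ differ by at least $d^{-2}$. The corresponding ranges of $V\in[1,2]$ are therefore separated by at least $\frac12d^{-21/2}$, and those of $\log V$ by at least $\frac14d^{-21/2}$. For large $d$, this exceeds $4d^{-11}$. By~\eqref{eq:petz-value}, an approximation of $\IP(A:B)_\rho$ within $d^{-11}$ determines $\omega$ in polynomial time.
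\end{proof}

\begin{thebibliography}{99}

\bibitem{tomamichel2018}
M.~Tomamichel and M.~Hayashi. Operational interpretation of R\'enyi information measures via composite hypothesis testing against product and Markov distributions. \emph{IEEE Transactions on Information Theory}, 64(2):1064--1082, 2018.

\bibitem{lapidoth2019}
A.~Lapidoth and C.~Pfister. Two measures of dependence. \emph{Entropy}, 21:778, 2019.

\bibitem{burri2024a}
L.~Burri. Doubly minimized Petz R\'enyi mutual information: Properties and operational interpretation from direct exponent. arXiv:2406.01699.

\bibitem{burri2024b}
L.~Burri. Doubly minimized Petz and sandwiched R\'enyi mutual information: Operational interpretation from binary quantum state discrimination. arXiv:2406.03213.

\bibitem{li2024}
K.~Li and Y.~Yao. Operational interpretation of the sandwiched R\'enyi divergence of order 1/2 to 1 as strong converse exponents. \emph{Communications in Mathematical Physics}, 405:22, 2024.

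\bibitem{burri2025}
L.~Burri. Alternating minimization for computing doubly minimized Petz R\'enyi mutual information. arXiv:2507.05205.

\bibitem{cheng2023}
H.-C.~Cheng and L.~Gao. Tight one-shot analysis for convex splitting with applications in quantum information theory. arXiv:2304.12055.

\bibitem{rubboli2026}
R.~Rubboli, B.~Regula, M.~Berta, L.~Lami, and M.~Tomamichel. Entropic measures of quantum information. arXiv:2611.08254.

\bibitem{gurvits2003}
L.~Gurvits. Classical deterministic complexity of Edmonds' problem and quantum entanglement. In \emph{Proceedings of STOC}, 2003.

\bibitem{gharibian2010}
S.~Gharibian. Strong NP-hardness of the quantum separability problem. \emph{Quantum Information and Computation}, 10:343--360, 2010.

\bibitem{harrow2013}
A.~W.~Harrow and A.~Montanaro. Testing product states, quantum Merlin-Arthur games and tensor optimization. \emph{Journal of the ACM}, 60(1):3, 2013.

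\bibitem{kochanowski2025}
J.~Kochanowski, O.~Fawzi, and C.~Rouz\'e. Complexity of mixed Schatten norms of quantum maps. arXiv:2507.08358.

\bibitem{dkkms2018}
I.~Dinur, S.~Khot, G.~Kindler, D.~Minzer, and M.~Safra. Towards a proof of the 2-to-1 games conjecture? In \emph{Proceedings of STOC}, 2018.

\bibitem{kms2023}
S.~Khot, D.~Minzer, and M.~Safra. Pseudorandom sets in Grassmann graph have near-perfect expansion. \emph{Annals of Mathematics}, 198(1):1--92, 2023.

\bibitem{briet2017}
J.~Bri\"et, O.~Regev, and R.~Saket. Tight hardness of the non-commutative Grothendieck problem. \emph{Theory of Computing}, 13(15):1--24, 2017.

\bibitem{bhattiprolu2018}
V.~Bhattiprolu, M.~Ghosh, V.~Guruswami, E.~Lee, and M.~Tulsiani. Inapproximability of matrix $p\to q$ norms. arXiv:1802.07425.

\bibitem{motzkin1965}
T.~S.~Motzkin and E.~G.~Straus. Maxima for graphs and a new proof of a theorem of Tur\'an. \emph{Canadian Journal of Mathematics}, 17:533--540, 1965.

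\bibitem{chor1988}
B.~Chor and O.~Goldreich. Unbiased bits from sources of weak randomness and probabilistic communication complexity. \emph{SIAM Journal on Computing}, 17(2):230--261, 1988.

\bibitem{petz1986}
D.~Petz. Quasi-entropies for finite quantum systems. \emph{Reports on Mathematical Physics}, 23(1):57--65, 1986.

\bibitem{muller2013}
M.~M\"uller-Lennert, F.~Dupuis, O.~Szehr, S.~Fehr, and M.~Tomamichel. On quantum R\'enyi entropies: A new generalization and some properties. \emph{Journal of Mathematical Physics}, 54:122203, 2013.

\bibitem{wilde2014}
M.~M.~Wilde, A.~Winter, and D.~Yang. Strong converse for the classical capacity of entanglement-breaking and Hadamard channels via a sandwiched R\'enyi relative entropy. \emph{Communications in Mathematical Physics}, 331(2):593--622, 2014.

\bibitem{frank2013}
R.~L.~Frank and E.~H.~Lieb. Monotonicity of a relative R\'enyi entropy. \emph{Journal of Mathematical Physics}, 54:122201, 2013.

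\bibitem{dinur2014}
I.~Dinur and D.~Steurer. Analytical approach to parallel repetition. In \emph{Proceedings of STOC}, 2014.

\bibitem{iten2017}
R.~Iten, J.~M.~Renes, and D.~Sutter. Pretty good measures in quantum information theory. \emph{IEEE Transactions on Information Theory}, 63(2):1270--1279, 2017.

\bibitem{lieb1973}
E.~H.~Lieb. Convex trace functions and the Wigner--Yanase--Dyson conjecture. \emph{Advances in Mathematics}, 11:267--288, 1973.

\bibitem{ando1979}
T.~Ando. Concavity of certain maps on positive definite matrices and applications to Hadamard products. \emph{Linear Algebra and its Applications}, 26:203--241, 1979.

\bibitem{gls1988}
M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.

\bibitem{janson1997}
S.~Janson. \emph{Gaussian Hilbert Spaces}. Cambridge University Press, 1997.

\end{thebibliography}

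\end{document}
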